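# When Comparisons Share Their Tasks: The Sample Complexity of Actively Ranking Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Active ranking seeks the order of $n$ experts from as few noisy evaluations as possible, each of one expert on one of $d$ tasks. When all tasks agree on the order, a single informative task settles a comparison, but the learner must first find it. The best known guarantee pays for this search once per pair of neighboring experts. It is matched by a lower bound only in the worst case and only up to polylogarithmic factors. In this paper, we determine the optimal gap-dependent sample complexity, up to polylogarithmic factors, for every matrix of gaps and every error probability $\delta\le1/32$. We establish three further facts: (i) sharing tasks among comparisons can save a factor of nearly $\min\{n,d\}$; (ii) the cost of finding a task and the cost of confidence are additive; and (iii) when neighboring experts have mean squared gap at least $1/H$ and $H$ is large, the worst-case complexity is $\Theta(nH\log(nd/\delta))$ for ranking and $\Theta(nH\log(d/\delta))$ for identifying the best expert. Finally, we give Stay-or-Switch Sort (StaySort), an algorithm that attains the gap-dependent bound without knowing the gaps.

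## 1 Introduction

Ranking from noisy observations is a basic problem of sequential learning (Feige et al., 1994; Heckel et al., 2019; Ren et al., 2019). In its classical form, there is one way to compare two items. Crowd workers and machine learning models, however, can be tested on many tasks, and two of them may differ on only a few. Saad et al. (2023) formalized this as *active ranking of experts*. Each query evaluates one expert on one task, and a better expert is assumed to be at least as good on every task.

Having many tasks works in two directions. Any task on which two experts differ reveals their order, so the learner can concentrate on the most informative one. That task is unknown, though, and finding it can cost far more than using it. A task found for one pair may also serve other pairs, which couples the comparisons. This leads to the question we study: *How many queries does ranking require when informative tasks must be discovered and can be reused?*

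Let $\Delta_i$ be the vector of gaps between the experts of ranks $i$ and $i+1$, and let $H_i=d/\|\Delta_i\|_2^2$. Saad et al. (2023) rank the experts with $\sum_iH_i\log(1/\delta)$ queries, up to polylogarithmic factors. Their lower bound matches this, up to those factors, on worst-case instances. Two issues remain open. First, the numbers $H_i$ do not record whether different pairs are separated by the same tasks, so the complexity of a given gap matrix is unknown. Second, even the worst-case complexity is undetermined within the polylogarithmic factors.

We resolve both by studying the instances that have a different ranking. To exchange two neighboring experts, such an instance must reverse them on every task. Evidence against it therefore accumulates over tasks, and what matters is how quickly a learner can direct its queries toward that evidence. We make four contributions.

- We define an explicit quantity $\Psi_\delta(\Delta)$. Up to a polylogarithmic factor, it lower bounds every guarantee that is symmetric in the pairs and the tasks and does not deteriorate when gaps grow.
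- We show that $\Psi_\delta$ is at most of order $\sum_iH_i\log(n/\delta)$, and that it can be smaller than $\sum_iH_i$ by a factor of order $\min\{n,d\}$.
- We determine the worst-case complexity of ranking and of best-expert identification up to absolute constants when gaps are small. A factor $\log d$ is necessary, and it adds to $\log(1/\delta)$.
- We propose StaySort and prove that it attains $\Psi_\delta$ up to a polylogarithmic factor on every instance.

## 2 Related Work

Our results connect work on noisy ranking with work on adaptive search.

**Ranking from noisy observations.** Feige et al. (1994) analyzed sorting with a fixed noise level. Later work gave approximate and gap-dependent guarantees for pairwise comparisons (Falahatgar et al., 2017; Heckel et al., 2019; Ren et al., 2019). Matrices whose columns share an unknown order have been studied under passive sampling (Chen, Gopi, Mao and Schneider, 2017; Flammarion et al., 2019; Pilliat et al., 2023). The closest work is Saad et al. (2023), whose model we adopt. They bound the number of queries with probability $1-\delta$, whereas we bound its expectation. For fixed $\delta$, Markov's inequality converts our upper bounds into their form, so the dependence on $n$, $d$ and the gaps is directly comparable. Our dependence on $\delta$ is specific to the expectation.

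**Adaptive search and pure exploration.** Change-of-measure bounds describe identification as $\delta\to0$ (Kaufmann et al., 2016; Garivier and Kaufmann, 2016), but they omit the cost of search. Bounds that capture this cost hide the labels of the arms (Chen, Li and Qiao, 2017; Simchowitz et al., 2017). Finding one informative task resembles finding a biased coin or a good arm (Chandrasekaran and Karp, 2014; Jamieson et al., 2016; Katz-Samuels and Jamieson, 2020). Graf et al. (2025) split items into two clusters by finding one discriminating feature and reusing it for all items.

In our problem, different pairs may need different tasks, with arbitrary overlaps and gap sizes. We characterize the cost of every such pattern.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $\delta\in(0,1/32]$ and $\ell=\log(1/\delta)$.

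There are $n\ge2$ experts, $d\ge1$ tasks, and an unknown matrix $M\in\mathbb R^{n\times d}$. At round $t$, the learner chooses an expert $A_t$ and a task $J_t$ and observes
$$X_t=M_{A_tJ_t}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,1),$$
with independent noise. The upper bounds use only that the noise is $1$-sub-Gaussian, so they also cover binary outcomes.

**Assumption 1 (Common ranking).** The rows of $M$ are distinct, and some permutation $\pi$ satisfies $M_{\pi(1)j}\ge\dots\ge M_{\pi(n)j}$ for every task $j$.

Let $\Theta$ be the set of such matrices. The *gap matrix* $\Delta(M)\in[0,1]^{(n-1)\times d}$ has entries
$$\Delta(M)_{ij}=\min\{1,\ M_{\pi(i)j}-M_{\pi(i+1)j}\}.$$
Its rows $\Delta_i$ are nonzero. By a gap matrix we mean any matrix in $[0,1]^{(n-1)\times d}$ with nonzero rows, and we set $H_i=d/\|\Delta_i\|_2^2$.

**Fixed-confidence ranking.** An algorithm is *$\delta$-correct* if, for every $M\in\Theta$, it stops almost surely and returns $\pi$ with probability at least $1-\delta$. Let $\tau$ be its number of queries. For a class $\mathcal C\subseteq\Theta$, define
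$$\mathrm{OPT}_\delta(\mathcal C)=\inf_{\delta\text{-correct algorithms}}\ \sup_{M\in\mathcal C}\mathbb E_M[\tau].$$

**Gap-dependent guarantees.** A *gap-dependent guarantee* is a bound $\mathbb E_M[\tau]\le F(\Delta(M))$ that holds on $\Theta$, where $F$ is nonincreasing in each entry and invariant under permutations of rows and of columns. Sums of inverse squared row norms, such as $\sum_iH_i$, have both properties. The value $F(\Delta)$ then applies to the whole class
$$\mathcal C(\Delta)=\{M\in\Theta:\ \Delta(M)\ge P\Delta P'\text{ entrywise for some permutation matrices }P,P'\}.$$
Hence $F(\Delta)\ge\mathrm{OPT}_\delta(\mathcal C(\Delta))$, and we take the right-hand side as our benchmark. The algorithm in this benchmark may be designed for the particular matrix $\Delta$.

## 4 A Lower Bound for Every Gap Matrix

In this section, we define the complexity of a gap matrix and show that it cannot be avoided. Think of a nonempty set $U\subseteq[n-1]$ as the neighboring pairs that are still unresolved. For an integer $D\ge1$ and a level $\gamma\in(0,1]$, let
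$$\mathcal T(U,D,\gamma)=\bigl\{j:\ |\{i\in U:\Delta_{ij}\ge\gamma\}|\ge D\bigr\}$$
be the tasks that separate at least $D$ of these pairs by $\gamma$. Their energy is
$$\mathcal E(U,D,\gamma)=\sum_{j\in\mathcal T(U,D,\gamma)}\ \sum_{i\in U}\Delta_{ij}^2\,\mathbb 1\{\Delta_{ij}\ge\gamma\}.$$
With $1/0=\infty$, define the price per pair and the total complexity by
$$p(U)=\min_{D,\gamma}\left\{\frac{|U|\,d}{D\,\mathcal E(U,D,\gamma)}+\frac{|U|}{D\gamma^2}+\frac{\ell}{\gamma^2}\right\},\qquad \Psi_\delta(\Delta)=\max_{U\ne\emptyset}\ |U|\,p(U).\tag{1}$$
The minimum is finite and is attained with $\gamma$ equal to an entry of $\Delta$. The function $\Psi_\delta$ is nonincreasing and permutation invariant, and $\Psi_\delta\ge(n-1)\ell$.

The three terms are the costs of *search*, *reuse* and *confirmation*. Random probing finds a task in $\mathcal T$ after about $|U|d/\mathcal E$ queries. Trying that task on all unresolved pairs takes about $|U|/\gamma^2$ queries. Both costs are shared by the $D$ pairs that the task resolves. Each of those pairs then needs about $\ell/\gamma^2$ queries to reach the required confidence.

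**Theorem 1 (Gap-dependent lower bound).** For every gap matrix $\Delta$,
$$\mathrm{OPT}_\delta(\mathcal C(\Delta))\ \ge\ \frac{c\,\Psi_\delta(\Delta)}{\log^7(nd)}.$$

The proof assigns the rows and columns of $\Delta$ to pairs and tasks at random, and splits each column into a light part and a heavy part. Light entries yield evidence slowly even if the learner knows everything about the tasks. Heavy entries yield evidence quickly, but the tasks containing them are slow to find even if the learner knows everything about the pairs. If the entries of $\Delta$ are at most $1/(3n)$, all instances in the proof have means in $[0,1]$. The theorem then also holds in the bounded model of Saad et al. (2023).

**Two experts.** For $n=2$ and gap vector $x$, Eq. (1) becomes
$$\Psi_\delta(x)=\min_\gamma\left\{\frac{d}{\sum_{j:\,x_j\ge\gamma}x_j^2}+\frac{1+\ell}{\gamma^2}\right\}.$$
At constant confidence this has order $d/\|x\|_2^2$. As $\delta\to0$, it is asymptotic to $\ell/\|x\|_\infty^2$. Higher confidence thus justifies a longer search for a better task.

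## 5 Gains from Sharing and Their Limits

In this section, we compare $\Psi_\delta$ with the row-by-row quantity $\sum_iH_i$. We ask three questions: (i) How much can reuse save? (ii) How does confidence interact with search? (iii) What is the exact cost in the worst case?

### 5.1 Shared Tasks Can Make Ranking Much Easier

We begin with instances on which a few unknown tasks suffice.

**Proposition 1 (The value of shared tasks).** Suppose that some set of $k$ tasks contains, for every $i$, a task $j$ with $\Delta_{ij}\ge\gamma$. Then
$$\Psi_\delta(\Delta)\le\frac{4kn+16kd+n\ell}{\gamma^2}.$$
In contrast, if $n-1\le d$ and $\Delta_{ij}=\gamma\,\mathbb 1\{i=j\}$, then $\Psi_\delta(\Delta)\ge(n-1)d/\gamma^2$.

Suppose each row has a single nonzero entry $\gamma$. Then $\sum_iH_i=(n-1)d/\gamma^2$, wherever those entries lie. If they lie in one column, $\Psi_\delta$ is of order at most $(n+d)/\gamma^2$ at constant confidence. If they lie in distinct columns, it is at least of order $nd/\gamma^2$. No function of the row norms can therefore describe the complexity within a factor $o(\min\{n,d\})$, up to logarithms.

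### 5.2 Search and Confidence Are Paid for Separately

We next give two bounds that hold for all gap matrices.

**Proposition 2 (Additive costs).** With $\Lambda=1+\log_2n$,
$$\Psi_\delta(\Delta)\le\min\left\{(3\ell+12\Lambda)\sum_iH_i,\ \ (2\ell+40d)\sum_i\frac1{\|\Delta_i\|_\infty^2}\right\}.$$

The first bound recovers the known rate up to a logarithm. In the second, the coefficient of $\ell$ involves only the best task of each pair. It is up to $d$ times smaller than $\sum_iH_i$, and the cost of finding those tasks does not depend on $\delta$.

### 5.3 The Worst Case Costs Exactly One Logarithm

We now turn to the worst case. In this subsection the means lie in $[0,1]$, and correctness is required only on such instances. Let $\mathrm{Rank}_\delta(H)$ be the minimax expected cost of ranking over the instances with $H_i\le H$ for all $i$. Let $\mathrm{Best}_\delta(H)$ be the minimax expected cost of returning $\pi(1)$ over the instances with $H_1\le H$. In the second problem, experts other than the best may be tied.

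**Theorem 2 (Sharp worst-case complexity).** For $H\ge9n^2d$,
$$\mathrm{Rank}_\delta(H)=\Theta\!\left(nH\log\frac{nd}\delta\right),\qquad \mathrm{Best}_\delta(H)=\Theta\!\left(nH\log\frac d\delta\right),$$
with absolute constants. Moreover, a $\delta$-correct ranking algorithm that knows nothing about the gaps satisfies, on every instance,
$$\mathbb E_M[\tau]\le C\sum_iH_i\cdot\log\frac{nd\log(4\max_iH_i)}{\delta}.\tag{2}$$

The term $\log d$ arises because a given mean squared gap may come from many small gaps or from a few large ones. There are about $\log d$ such scales, and effort spent on one of them does little for the others. The condition on $H$ keeps the hard instances inside $[0,1]$.

## 6 Attaining the Gap-Dependent Bound

In this section, we match Theorem 1 with one algorithm for all gap matrices. StaySort runs the sorting network of Batcher (1968), which has $O(\log^2n)$ layers of disjoint comparisons. It resolves all comparisons of a layer together, so that they can share tasks.

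The algorithm uses two operations on a pair of experts, a task and a level $\gamma$. Each takes fresh samples and computes the difference $Y$ of the two empirical means. The parameter $\lambda$ is set below.

- A **screen** takes $\lceil64\lambda/\gamma^2\rceil$ samples of each expert. It is *positive* if $|Y|\ge3\gamma/4$.
- A **confirmation** takes $\lceil64(\lambda+\ell)/\gamma^2\rceil$ samples of each expert. If $|Y|\ge\gamma/4$, it orders the pair by the sign of $Y$. Otherwise the current run is abandoned.

> **Algorithm 1: Stay-or-Switch Sort (StaySort)**
>
> For $B=n\ell,\ 2n\ell,\ 4n\ell,\dots$, set $\lambda=\lceil c_1\log B\rceil$ and start a new run of the sorting network. Abandon the run before it exceeds $Q_B=c_2\lambda^6B$ queries. Return the order produced by the first completed run.
>
> To resolve a layer, let $U$ be its set of pairs and set $j=\star$. While $U\ne\emptyset$:
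>
> 1. Set $p=B/|U|$ and $\Gamma=\{\gamma\in\{1,\frac12,\frac14,\dots\}:4p\gamma^2\ge\ell\}$.
> 2. Run a *burst*, consisting of $\lceil16\lambda p\gamma^2\rceil$ screens at each level $\gamma\in\Gamma$. Each screen draws its pair uniformly from $U$. It uses task $j$, or a fresh uniform task if $j=\star$. Stop the burst at the first positive screen.
> 3. If a screen was positive, confirm that pair on the same task and level, remove it from $U$, and set $j$ to that task. Otherwise set $j=\star$.

A burst spends about the same effort at every level, as in Levin's work-investment strategy (see Goldreich, 2014). The choice of task follows the win-stay, lose-shift rule of Robbins (1952). The algorithm never estimates $\Delta$ or solves the optimization problem in Eq. (1).

**Theorem 3 (Near-optimality of StaySort).** For suitable absolute constants $c_1$ and $c_2$, StaySort is $\delta$-correct. For every $M\in\Theta$, with $\Psi=\Psi_\delta(\Delta(M))$,
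$$\mathbb E_M[\tau]\le C\,\Psi\log^6\Psi .$$

Since $\Psi_\delta$ is monotone and permutation invariant, Theorems 1 and 3 give
$$\frac{c\,\Psi_\delta(\Delta)}{\log^7(nd)}\le\mathrm{OPT}_\delta(\mathcal C(\Delta))\le C\,\Psi_\delta(\Delta)\log^6\Psi_\delta(\Delta)$$
for every gap matrix. In particular, StaySort satisfies every gap-dependent guarantee of every $\delta$-correct algorithm, up to these logarithmic factors.

## 7 Conclusion and Future Work

We characterized the cost of ranking experts when all tasks agree on their order. It is governed by the cost of finding tasks, the number of comparisons that share them, and the cost of confirming each comparison. One algorithm attains this cost for all gap matrices up to polylogarithmic factors. For small gaps, we also determined the worst-case cost of ranking and of best-expert identification up to constants.

The logarithmic factors in Theorems 1 and 3 are not optimized. Our benchmark treats the neighboring pairs symmetrically, so it does not reward prior knowledge that pairs of similar rank share tasks. Exploiting such knowledge, and allowing tasks to disagree on the order, remain open.

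---

# Appendix

## A Auxiliary Results

A transcript includes the internal randomness of the algorithm. We use two standard change-of-measure inequalities.

**Lemma 1.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript under matrices $M$ and $M'$, up to a bounded stopping time $\zeta$. Put $L=\sum_{t\le\zeta}(M-M')_{A_tJ_t}^2$.

(a) Every event $G\subseteq\{L\le s\}$ satisfies $\mathbb P(G)\le\sqrt{e^s\,\mathbb P'(G)}$.

(b) Every $[0,1]$-valued function $f$ of the transcript satisfies $\mathbb Ef\le2\mathbb E'f+\mathbb E'L$ and $\mathbb E'f\le2\mathbb Ef+\mathbb E'L$.

*Proof.* Let $Z=d\mathbb P/d\mathbb P'$. Under $\mathbb P'$, the variable $Z^2e^{-L}$ is a stopped martingale with mean one. Part (a) follows by applying Cauchy–Schwarz to $\mathbb E'[Z\mathbb 1_G]$. For part (b), apply $a\le2b+2(\sqrt a-\sqrt b)^2$ to the two densities in either order, and use
$$\int\bigl(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\bigr)^2\le\mathrm{KL}(\mathbb P'\Vert\mathbb P)=\tfrac12\mathbb E'L.\qquad\square$$

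**Paired instances.** Fix $g>0$ and a set $V\subseteq[n-1]$ with no two consecutive elements. For $i\in V$, let $x_i\in[-2g,2g]^d$ be a nonzero vector that is either nonnegative or nonpositive. Define
$$M_{aj}=3g(n+1-a)\quad(a\notin V),\qquad M_{ij}=3g(n-i)+x_{ij}\quad(i\in V).\tag{3}$$
This matrix belongs to $\Theta$ and has entries in $[0,3gn]$. For $i\in V$, experts $i$ and $i+1$ are neighbors in the ranking, and the sign of $x_i$ determines their order. All other neighbors differ by at least $g$ on every task.

**Heavy and light entries.** Let $U$ attain the maximum in Eq. (1), and put $m=|U|$ and $p=p(U)$, so that $\Psi_\delta=mp$. Define
$$\gamma_*=\sqrt{3\ell/p},\qquad y_{uv}=\Delta_{uv}\mathbb 1\{\Delta_{uv}\ge\gamma_*\}\quad(u\in U,\ v\in[d]).$$
Sort column $v$ of $y$ as $y_{(1)v}\ge\dots\ge y_{(m)v}$. Let $D_v$ be the largest $D$ with $Dy_{(D)v}^2>6m/p$, or $0$ if there is none. Call the first $D_v$ entries *heavy* and the others *light*. Let $w_v$ be the sum of squares of the heavy entries. Note that $w_v>6m/p$ whenever $D_v\ge1$.

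**Lemma 2.** With $\Lambda=1+\log_2n$, the light entries of each column have sum of squares at most $6\Lambda m/p$. Moreover,
$$\sum_vD_vw_v\le\frac{6\Lambda md}p,\qquad\sum_vD_v\le\Lambda d.$$

*Proof.* For $D>D_v$ we have $y_{(D)v}^2\le6m/(pD)$. Summing over $D$ gives the first claim.

Fix a power of two $D$, and consider the columns with $D\le D_v<2D$, assuming there is one. Put $\gamma=\max\{\gamma_*,\sqrt{3m/(pD)}\}$. Each heavy entry of such a column is nonzero, and its square exceeds $6m/(pD_v)>3m/(pD)$. It is therefore at least $\gamma$. Hence $\gamma\le1$, these columns belong to $\mathcal T(U,D,\gamma)$, and their $w_v$ sum to at most $\mathcal E(U,D,\gamma)$.

At this choice of $(D,\gamma)$, the last two terms in Eq. (1) are each at most $p/3$. The first is thus at least $p/3$, which means $\mathcal E(U,D,\gamma)\le3md/(pD)$. These columns contribute at most $6md/p$ to $\sum_vD_vw_v$, and there are at most $\Lambda$ choices of $D$. The last inequality follows from $w_v>6m/p$. $\square$

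## B Proof of Theorem 1

We use $U$, $m$, $p$, $y$ and $D_v$ from Appendix A. Put $\kappa=20+4\log(nd)$, so that $\kappa\ge\Lambda+1$.

**Step 1: selecting regular rows.** By Lemma 2, a column with $D_v=0$ has $\sum_uy_{uv}^2\le6\kappa m/p$. A column with $D_v\ge1$ has $\sum_uy_{uv}^2\le(1+\Lambda)w_v\le\kappa w_v$. Therefore
$$\sum_{u\in U}\sum_v(1+D_v)y_{uv}^2\le(6\kappa+12\kappa^2)\frac{md}p\le\frac{13\kappa^2md}p.$$
At least half of the rows $u\in U$ thus satisfy
$$\sum_v(1+D_v)y_{uv}^2\le26\kappa^2d/p.\tag{4}$$
Let $V$ be the larger parity class among these rows. It has no two consecutive elements, and $|V|\ge m/4$.

**Step 2: a random instance.** For each $i\in V$, draw $R_i\subseteq V$ by including each element with probability $\min\{1,\kappa/|V|\}$. For each task $j$, draw $S_j\subseteq[d]$ by including each element with probability $\min\{1,\kappa/d\}$. All choices are independent. Set
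$$z_{ij}=\max\{y_{uv}:u\in R_i,\ v\in S_j\},$$
where an empty maximum is zero. Define $z^{\rm h}_{ij}$ and $z^{\rm l}_{ij}$ in the same way from the heavy and light entries, so that $z_{ij}=\max\{z^{\rm h}_{ij},z^{\rm l}_{ij}\}$. Let $g$ be the largest entry of $\Delta$ and let $\gamma_0=\min\{g,\gamma_*\}$. Our instance $M$ is given by Eq. (3) with $x_{ij}=\gamma_0+z_{ij}$.

The sets $R_i$ and $S_j$ define two random bipartite graphs. Suppose both have perfect matchings. Since $\Delta_{uv}\le\gamma_0+y_{uv}$, and all gaps in rows outside $V$ are at least $g$, the matchings show that $M\in\mathcal C(\Delta)$.

A bipartite graph with $N$ vertices per side and no perfect matching has an empty $a\times b$ block with $a+b=N+1$. For edge probability $\kappa/N<1$, a union bound over $s=\min\{a,b\}$ bounds the probability of such a block by
$$2\sum_{s\ge1}\bigl(N^2e^{-\kappa/2}\bigr)^s<10^{-4}.$$
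Hence $\mathbb P(M\notin\mathcal C(\Delta))\le10^{-3}$. Every degree is binomial with mean at most $\kappa$, so it exceeds $3\kappa$ with probability at most $e^{-\kappa}$. With probability at least $1-10^{-8}$, all degrees in both graphs are therefore at most $3\kappa$.

**Step 3: every pair requires evidence.** Fix a $\delta$-correct algorithm with $T=\sup_{\mathcal C(\Delta)}\mathbb E[\tau]<\infty$, and let $Q=\lfloor16T\rfloor$. On the random instance, $\mathbb P(\tau>Q)\le1/16+10^{-3}$. From now on, we halt the algorithm after $Q$ queries. Let $N_{ij}$ count the queries to expert $i$ on task $j$, and put
$$N_i=\sum_jN_{ij},\qquad I_i=\sum_jN_{ij}z_{ij}^2.$$
Define $I_i^{\rm h}$ and $I_i^{\rm l}$ likewise from $z^{\rm h}$ and $z^{\rm l}$. Then $I_i\le I_i^{\rm h}+I_i^{\rm l}$.

Fix $M$ and $i\in V$. Replacing $x_i$ by $-x_i$ gives an instance $M'\in\Theta$ with a different ranking, and $L\le8\gamma_0^2N_i+8I_i$ in Lemma 1. If $N_i\le p/96$ and $I_i\le1/10$, then $L\le\ell/4+0.8\le\ell/2$. By Lemma 1(a), the probability that both conditions hold and the algorithm stops correctly is at most $\delta^{1/4}<0.421$. Averaging over $M$ gives
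$$\mathbb P\bigl(N_i>p/96\ \text{ or }\ I_i>1/10\bigr)\ge1-\tfrac1{16}-10^{-3}-\delta-0.421\ge0.48.\tag{5}$$

Put $\rho=78\kappa^4/p$. The event in Eq. (5) implies $N_i\ge1$, so $Q\ge0.48|V|$. This proves the theorem if $\rho>1/2$. We assume $\rho\le1/2$ below.

**Step 4: light entries give evidence slowly.** Let $n_0=10^{-6}p/\kappa^3$. Let $G_i$ be the event that $I_i$ exceeds $1/10$ and that, at the first time it does so, $N_i\le n_0$ and $I_i^{\rm l}>1/20$.

Let $\mathbb P'$ describe the experiment in which the observations of expert $i$ are generated with $z_{ij}$ replaced by $0$. We still compute $I_i$, $I_i^{\rm l}$ and $G_i$ from the original $z$. Stop when $I_i$ first exceeds $1/10$, so that $L\le1.1$. Lemma 1(a), applied for each value of the random sets and followed by Jensen's inequality, gives
$$\mathbb P(G_i)\le\sqrt{e^{1.1}\,\mathbb P'(G_i)}.$$

Under $\mathbb P'$, the set $R_i$ is independent of the other sets and of the full transcript. If $|S_j|\le3\kappa$, then Lemma 2 yields
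$$\mathbb E_{R_i}\bigl[(z_{ij}^{\rm l})^2\bigr]\le3\kappa\cdot\frac{4\kappa}m\cdot\frac{6\kappa m}p=\frac{72\kappa^3}p.$$
Markov's inequality, applied to the first $\lfloor n_0\rfloor$ queries to expert $i$, gives $\mathbb P'(G_i)\le10^{-8}+20\cdot72\cdot10^{-6}$. Hence
$$\mathbb P(G_i)\le0.07.\tag{6}$$

**Step 5: heavy entries are slow to find.** Condition on all sets $R_i$, and assume that their graph has all degrees at most $3\kappa$. For a task $j$, define
$$W_j=|\{i\in V:z_{ij}^{\rm h}>0\}|,\qquad K_j=\sum_{i\in V}N_{ij}z_{ij}^2,$$
and let $N^{j}$ count all queries on task $j$. Then
$$\sum_{i\in V}\min\{1,I_i^{\rm h}\}\le\sum_j\sum_{i\in V}\min\{1,N_{ij}(z_{ij}^{\rm h})^2\}\le\sum_jW_j\min\{1,K_j\}.\tag{7}$$

We have $W_j\le3\kappa\sum_{v\in S_j}D_v$ and $z_{ij}^2\le\sum_{u\in R_i}\sum_{v\in S_j}y_{uv}^2$. Taking expectations over $S_j$, Lemma 2 and Eq. (4) give, for every $i\in V$,
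$$\mathbb E[W_j]\le3\kappa^3,\qquad\mathbb E[z_{ij}^2]\le\rho,\qquad\mathbb E[W_jz_{ij}^2]\le3\kappa(1+\kappa^2)\rho\le6\kappa^3\rho.\tag{8}$$
In the last bound, the term $1$ comes from equal column indices in the product of the two sums, and $\kappa^2$ comes from distinct indices.

Now fix $j$ and also condition on all sets $S_{j'}$ with $j'\ne j$. Let $\mathbb P'$ describe the experiment in which column $j$ of $z$ is replaced by zero. Its transcript is independent of $S_j$. Put $n_1=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$, and stop when task $j$ has received $n_1$ queries. Let $\bar N=\min\{N^j,n_1\}$ and $\nu=\mathbb E'\bar N$. By Eq. (8), the variable $L$ of Lemma 1 satisfies
$$\mathbb E'L\le\rho\nu,\qquad\mathbb E'[W_jL]\le6\kappa^3\rho\nu.$$

Apply the second inequality of Lemma 1(b) to $f=\bar N/n_1$ and average over $S_j$. This gives $\nu\le2\mathbb EN^j+n_1\rho\nu$, and hence $\nu\le4\mathbb EN^j$.

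Next apply the first inequality to $f=\min\{1,L+\bar N/n_1\}$. This function is at least $\min\{1,K_j\}$, because either $\bar N=n_1$ or $L=K_j$. Multiply by $W_j$, which is fixed once $S_j$ is fixed, and average over $S_j$:
$$\mathbb E\bigl[W_j\min\{1,K_j\}\bigr]\le3\mathbb E'[W_jL]+\frac{2\nu\,\mathbb EW_j}{n_1}\le42\kappa^3\rho\nu\le168\kappa^3\rho\,\mathbb EN^j.$$
Average over the other sets $S_{j'}$ and sum over $j$. By Eq. (7),
$$\mathbb E\sum_{i\in V}\min\{1,I_i^{\rm h}\}\le168\kappa^3\rho\,Q.\tag{9}$$

**Step 6: combining the bounds.** Since $n_0\le p/96$, the event in Eq. (5) implies that $N_i>n_0$, or $G_i$ occurs, or $I_i^{\rm h}>1/20$. At most $Q/n_0$ experts have $N_i>n_0$. Sum over $i\in V$, use Eqs. (6) and (9), and allow probability $10^{-8}$ for the degree condition of Step 5 to fail. We obtain
$$0.4|V|\le\frac Q{n_0}+20\cdot168\kappa^3\rho\,Q\le\frac{C\kappa^7Q}p.$$
Since $|V|\ge m/4$ and $Q\le16T$, we conclude that $T\ge c\,mp/\kappa^7$. $\square$

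## C Proofs of Propositions 1 and 2

Both proofs use the following bound. Let $|U|=m$, and suppose that $k$ tasks provide a gap of at least $\gamma$ for at least half of the rows of $U$. Take $D=\lceil m/(4k)\rceil$. Those of the $k$ tasks that lie outside $\mathcal T(U,D,\gamma)$ serve fewer than $m/4$ rows in total. Hence $\mathcal E(U,D,\gamma)\ge m\gamma^2/4$, and
$$m\,p(U)\le\frac{16kd+4km+m\ell}{\gamma^2}.\tag{10}$$

**Proposition 1.** Eq. (10) applies to every $U$, which proves the upper bound. For the diagonal matrix, take $U=[n-1]$. The energy vanishes unless $D=1$, and it never exceeds $(n-1)\gamma^2$. Thus $p(U)\ge d/\gamma^2$. $\square$

**Proposition 2.** Let $U$ attain the maximum in Eq. (1). By Lemma 2,
$$\sum_{u\in U}\|\Delta_u\|_2^2\le md\gamma_*^2+\sum_{u,v}y_{uv}^2\le(3\ell+12\Lambda)\frac{md}p.$$
Cauchy–Schwarz gives
$$\sum_{u\in U}H_u\ge\frac{m^2d}{\sum_{u\in U}\|\Delta_u\|_2^2}\ge\frac{mp}{3\ell+12\Lambda},$$
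which is the first bound.

For the second, let $\gamma$ be the $\lceil m/2\rceil$-th largest value of $\|\Delta_u\|_\infty$ over $u\in U$. Eq. (10) applies with some $k\le\min\{m,d\}$, so $mp\le(20d+\ell)m/\gamma^2$. At least $m/2$ rows have $\|\Delta_u\|_\infty\le\gamma$, so $m/\gamma^2\le2\sum_i\|\Delta_i\|_\infty^{-2}$. $\square$

## D Proof of Theorem 2

### D.1 Lower Bounds

We first construct a random gap vector whose scale is hidden. Assume $d\ge576$; for smaller $d$, the term $\log d$ is absorbed by $\ell$. Put
$$K=\lfloor\tfrac14\log_2d\rfloor,\qquad q_s=4^{-s},\qquad\gamma_s^2=\frac2{Hq_s}\quad(s\in[K]).$$
The condition on $H$ gives $\gamma_s\le2/(3n)$. To draw $x\sim\mu$, choose $s$ uniformly from $[K]$. Then set each coordinate independently to $\gamma_s$ with probability $q_s$, and to $0$ otherwise.

Since $q_sd\ge\sqrt d$, a Chernoff bound gives $\mu(\|x\|_2^2<d/H)\le e^{-\sqrt d/8}\le0.05$. Let $\mu^\circ$ be $\mu$ conditioned on $\|x\|_2^2\ge d/H$.

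**Lemma 3.** Consider a procedure that makes a bounded number $N_i$ of queries to expert $i$. Let $\mathbb P_0$ be the law of its transcript under a fixed matrix. Let $\mathbb P_\mu$ be the law when $x\sim\mu$ is added to row $i$. With $\theta=\mathbb E_0N_i/(HK)$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\mu)\le3\sqrt\theta+75\theta.$$
The same holds when $x$ is subtracted.

*Proof.* By symmetry, it suffices to treat addition. Regard the observations of other experts as internal randomness, and center the observations of expert $i$ at their means under $\mathbb P_0$. Let $\Sigma_j$ be their running sum on task $j$, and let $\Sigma_j^*\ge0$ be its maximum over time.

Fix $s$, and write $q=q_s$ and $\gamma=\gamma_s$. The likelihood ratio at this scale is
$$Z=\prod_j(1-q+qZ_j),\qquad Z_j=\exp(\gamma\Sigma_j-\gamma^2N_{ij}/2).$$
*Flag* task $j$ when $\Sigma_j$ first reaches $1/\gamma$, and let $\tilde Z_j$ be $Z_j$ frozen at that time. Let $F_s$ be the expected number of flagged tasks under $\mathbb P_0$.

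Before task $j$ is flagged, $Z_j\le e$. Each query therefore changes at most one $\tilde Z_j$, by a martingale increment of conditional variance at most $e^2(e^{\gamma^2}-1)\le13\gamma^2$. Hence
$$q^2\,\mathbb E_0\Bigl(\sum_j(\tilde Z_j-1)\Bigr)^2=q^2\,\mathbb E_0\sum_j(\tilde Z_j-1)^2\le v_s:=\frac{26q_s\mathbb E_0N_i}H.$$

Let $\varepsilon$ be standard normal and $a\ge0$. Given $\varepsilon\ge a$, the overshoot $\varepsilon-a$ is stochastically smaller than $|\varepsilon|$, because the normal hazard rate is increasing. Also $\mathbb Ee^{\gamma|\varepsilon|-\gamma^2/2}\le2$. Applying this at the step that flags a task gives
$$\mathbb E_0\sum_{j\text{ flagged}}\tilde Z_j\le2eF_s.$$

Put $\xi_j=\tilde Z_j\mathbb 1\{j\text{ is not flagged}\}-1$. Then $Z\ge\prod_j(1+q\xi_j)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$-\log Z\le-q\sum_j(\tilde Z_j-1)+q\sum_{j\text{ flagged}}\tilde Z_j+q^2\sum_j\xi_j^2.$$
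The total variation distance at scale $s$ is thus
$$\mathbb E_0(1-Z)_+\le\mathbb E_0(-\log Z)_+\le\sqrt{v_s}+v_s+6q_sF_s.$$

The average of $v_s$ over $s$ is at most $9\theta$, because $\sum_sq_s\le1/3$. The numbers $\gamma_s^{-2}$ form a geometric sequence with ratio $1/4$. Together with Doob's inequality, this gives
$$\sum_sq_sF_s=\frac2H\sum_j\mathbb E_0\sum_s\gamma_s^{-2}\,\mathbb 1\{\Sigma_j^*\ge1/\gamma_s\}\le\frac8{3H}\sum_j\mathbb E_0(\Sigma_j^*)^2\le\frac{32\,\mathbb E_0N_i}{3H}.$$
Averaging over $s$ and using Jensen's inequality completes the proof. $\square$

In particular, if $\theta\le10^{-4}$, then the law with $x\sim\mu^\circ$ is within $0.09$ of $\mathbb P_0$.

**Ranking: the term $\log d$.** Use Eq. (3) with $g=1/(3n)$ and $V$ the odd indices in $[n-1]$, so that $m=|V|=\lfloor n/2\rfloor$. Independently for each $i\in V$, let $x_i$ be a draw from $\mu^\circ$ times a uniform sign $\sigma_i$. Every such instance has $\max_iH_i\le H$.

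Fix $i$ and condition on the other vectors. Halt the algorithm before it makes more than $Q=\lfloor10^{-4}HK\rfloor$ queries to expert $i$. Consider the two events that it has returned a ranking with $i$ above $i+1$, or with $i$ below $i+1$. They are disjoint, so their probabilities at $x_i=0$ sum to at most one. Lemma 3 and correctness give
$$\mathbb P(N_i\le Q\mid\sigma_i=1)+\mathbb P(N_i\le Q\mid\sigma_i=-1)\le1+2(0.09+\delta),$$
where $N_i$ refers to the unhalted algorithm. Thus $\mathbb P(N_i>Q)\ge1/3$. Summing over $i$ yields $\mathbb E\tau\ge m(Q+1)/3\ge cnH\log d$.

**Ranking: the term $\log(n/\delta)$.** Use the same construction with $x_i=\sigma_i\gamma\mathbf 1$ and $\gamma=H^{-1/2}$. We may assume $\mathbb E\tau<\infty$. Given the final transcript, the signs are independent. Let $O_i$ be the posterior log-odds of $\sigma_i=1$, and let $e_i\le1/2$ be the smaller posterior probability. Wald's identity gives
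$$2\gamma^2\,\mathbb EN_i=\mathbb E[\sigma_iO_i]=\mathbb E\Bigl[(1-2e_i)\log\frac{1-e_i}{e_i}\Bigr].$$
Correctness implies $\mathbb E\prod_i(1-e_i)\ge1-\delta$. With probability at least $1/2$, the product is therefore at least $1-2\delta$, and then $\sum_ie_i\le4\delta$. On this event, at least half of the indices have $e_i\le8\delta/m\le1/4$. Hence
$$2\gamma^2\,\mathbb E\tau\ge\frac m8\log\frac{3m}{32\delta},$$
which gives $\mathbb E\tau\ge cnH\log(n/\delta)$.

**Best expert.** Let $\mathbb P_0$ correspond to the matrix with all entries $1/2$. Add $x\sim\mu^\circ$ to a uniformly chosen row, and halt the algorithm after $Q=\lfloor10^{-4}nHK\rfloor$ queries. The average of $\theta$ over the rows is at most $10^{-4}$. By Lemma 3 and concavity, the algorithm has returned the chosen row with probability at most $1/n+0.09$. Thus $\mathbb P(\tau>Q)\ge1/3$, and $\mathbb E\tau\ge cnH\log d$.

Next, add $\gamma\mathbf 1$ with $\gamma=H^{-1/2}$ to row $1$ instead. Raising any other row $i$ by $2\gamma\mathbf 1$ changes the best expert. For two instances with different answers, the divergence between the transcripts of a $\delta$-correct algorithm is at least $\log(1/(2.4\delta))$ (Kaufmann et al., 2016). Here that divergence is $2\gamma^2\mathbb EN_i$. Summing over $i$ gives $\mathbb E\tau\ge cnH\ell$.

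For each problem, the larger of the two bounds is at least their average. This proves both lower bounds.

### D.2 Upper Bounds

We first build a comparison routine that loses only one logarithm. Its staged test with decreasing thresholds is in the spirit of Grossman and Moshkovitz (2016).

**Lemma 4.** For $h\ge1$ and $\eta\in(0,1/2]$, there is a procedure $\mathrm{Duel}(h,\eta)$ that either declares a winner between two experts or abstains. It has three properties.

1. An expert that is not strictly better is declared the winner with probability at most $\eta$.
2. If the gap vector $x$ satisfies $\|x\|_2^2\ge d/h$, the procedure abstains with probability at most $e^{-3}$.
3. Its expected cost is at most $Ch\log(d/\eta)$.

*Proof.* Put $b=\log(256d/\eta)$. A *test* of a task at level $\gamma\le1$ has stages $u=0,\dots,u^*$, where $u^*$ is the least integer with $16^{u^*}\ge b$. Stage $u$ takes $\lceil128\cdot16^u/\gamma^2\rceil$ fresh samples of both experts and computes the difference $Y_u$ of their means. The test fails at this stage if $|Y_u|<\gamma(1/4+2^{-u-1})$. If no stage fails, it declares a winner by the sign of $Y_{u^*}$.

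Gaussian tail bounds give the following facts. An expert that is not strictly better wins a test with probability at most $e^{-2b}$. A task with gap at least $\gamma$ fails with probability at most $\sum_u\exp(-2\cdot16^u)<1/2$. A test always costs at most $Cb/\gamma^2$. Finally, passing stage $u$ and failing stage $u+1$ requires $|Y_u-Y_{u+1}|>\gamma2^{-u-2}$. This has probability at most $2\exp(-4^u)$, whatever the gap. Hence
$$\mathbb E[\text{cost}\cdot\mathbb 1\{\text{the test fails}\}]\le C/\gamma^2.$$

The duel uses those levels $\gamma_s=2^s/\sqrt{2h}$, $0\le s\le\lceil\log_4(2d)\rceil$, that are at most one. At level $\gamma_s$, it tests $24\cdot4^s=48h\gamma_s^2$ independent uniform tasks. It stops at the first declared winner, and abstains if there is none.

There are at most $256d$ tests, which proves property 1. Failed tests cost $O(h)$ per level in expectation, and the at most one successful test costs $O(hb)$. This proves property 3.

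For property 2, note that tasks with $x_j<\gamma_0$ contribute at most $d/(2h)$ to $\|x\|_2^2$. For any other task, the largest level not exceeding $x_j$ has square at least $\min\{x_j^2/4,\,d/h\}$. These squares sum to at least $d/(8h)$. The success probabilities of the independent tests therefore sum to at least
$$\frac{48h}d\cdot\frac d{8h}\cdot\frac12=3.\qquad\square$$

**Ranking.** Fix $h_0\ge1$. To compare two experts, run $\mathrm{Duel}\bigl(2^rh_0,\ \delta/(2n^3(r+1)^2)\bigr)$ for $r=0,1,\dots$ until a winner is declared. The error probability is at most $\delta/n^3$. With $\bar h=\max\{h_0,d/\|x\|_2^2\}$, Lemma 4 and a geometric sum bound the expected cost by
$$C\bar h\log\frac{nd\log(4\bar h/h_0)}\delta.$$

Run randomized quicksort with these comparisons. Imagine drawing the comparisons of all pairs independently in advance. They are all correct with probability at least $1-\delta/n$. Whether a pair is compared depends only on the pivots and on the outcomes of other pairs, so it is independent of that pair's cost. A pair at rank distance $k$ is compared with probability at most $2/(k+1)+\delta/n\le3/k$.

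The gap vector of ranks $a$ and $a+k$ is a sum of $k$ nonnegative rows of $\Delta$. Therefore
$$\frac d{\|x\|_2^2}\le\Bigl(\sum_{i=a}^{a+k-1}\frac1{H_i}\Bigr)^{-1}\le\frac1{k^2}\sum_{i=a}^{a+k-1}H_i.$$
Each $i$ occurs in at most $k$ pairs at distance $k$, and $\sum_kk^{-2}<\infty$. Taking $h_0=1$ gives Eq. (2). If all $H_i\le H$, take $h_0=H/n$. Then $\bar h\le H/k$ and $\bar h/h_0\le n$, so the total cost is $O(nH\log(nd/\delta))$.

**Best expert.** Make attempts $a=0,1,\dots$ with $h=2^aH$. Each attempt begins with a knockout tournament of increasing precision, as in Falahatgar et al. (2017). In round $r\ge1$, a match repeats $\mathrm{Duel}(100\cdot2^{r/2}h,\ e^{-3(r+2)})$ until a winner is declared, at most $r+2$ times. If none is declared, either expert advances. An unpaired expert also advances. The tournament costs $O(nh\log(2d))$ in expectation.

In round $r$, the row of the best surviving expert changes by at most $2^{-r/4}\sqrt{d/h}/10$ in Euclidean distance, except with probability $(r+3)e^{-3(r+2)}$. These distances sum to less than $\sqrt{d/h}$. If $h\ge H_1$, the tournament winner is thus the best expert with probability at least $0.99$.

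The attempt then verifies this candidate against each other expert. It runs $\mathrm{Duel}(h,\delta2^{-a-t-1})$ for $t=1,2,\dots$ until the candidate is declared the winner. It returns the candidate once all verifications finish. The attempt is abandoned after $C'nh(\log(d/\delta)+a)$ queries.

A wrong output must win a verification duel against the best expert. Over all attempts, this has probability at most $\sum_{a,t}\delta2^{-a-t-1}=\delta$. If the candidate is correct and $h\ge H_1$, it wins each verification duel with probability at least $0.9$. Verification then costs $O(nh(\log(d/\delta)+a))$ in expectation. For large $C'$, Markov's inequality shows that every attempt with $h\ge H_1$ returns with probability at least $7/8$. The algorithm therefore stops almost surely, and its expected cost is $O(nH\log(d/\delta))$ when $H_1\le H$. $\square$

## E Proof of Theorem 3

We take $c_1\ge1$, so that $\lambda\ge\log B\ge\log n$. The constant $c_2$ is fixed in Step 5 and does not depend on $c_1$. We then choose $c_1$ large enough that, in every run,
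$$2Q_Be^{-\lambda}\le\frac1{32B}.\tag{11}$$

**Step 1: correctness.** Call a screen or confirmation at level $\gamma$ *faulty* if $|Y-\mathbb EY|\ge\gamma/4$. Given the past, a screen is faulty with probability at most $2e^{-\lambda}$, and a confirmation with probability at most $2\delta e^{-\lambda}$. By Assumption 1, only a faulty confirmation can order a pair incorrectly. A run has at most $Q_B$ confirmations. By Eq. (11), the probability of a wrong output is at most $\sum_B\delta/(32B)\le\delta$.

**Step 2: an ideal run.** Fix $B\ge\Psi$. The *ideal run* has no query limit and replaces every faulty value of $Y$ by its mean. It agrees with the actual run until the first fault or the query limit. In the ideal run, a screen is positive whenever the gap is at least its level $\gamma$. A positive screen implies a gap above $\gamma/2$, so the ensuing confirmation succeeds.

Fix a layer. Label each pair by the true rank $i$ of its better member. The pairs are disjoint, so their labels are distinct. The gap vector of pair $i$ is at least $\Delta_i$ in every coordinate. We may therefore regard $U$ as a subset of $[n-1]$.

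**Step 3: progress in one cycle.** A *cycle* consists of a burst with $j=\star$ and all subsequent bursts until $j$ is reset or $U$ is empty. We show that a cycle removes at least $1/2$ pair in expectation, given the past.

Let $U$ be the set at its start, with $m=|U|$. Since $p=B/m\ge p(U)$, there are $D$ and $\gamma^\circ$ such that
$$\frac{p\,\mathcal E(U,D,\gamma^\circ)}{md}\ge\frac1D,\qquad p(\gamma^\circ)^2\ge\frac mD,\qquad p(\gamma^\circ)^2\ge\ell.\tag{12}$$
For $x\in[\gamma^\circ,1]$, let $\langle x\rangle$ be the largest power of two not exceeding $x$. Then $\langle x\rangle\ge x/2$, so $\langle x\rangle\in\Gamma$.

Call a screen of the first burst a *hit* if its task $j$ lies in $\mathcal T(U,D,\gamma^\circ)$ and its pair $i$ has $\Delta_{ij}$ at least the level of the screen. Every hit is positive. Count each entry $\Delta_{ij}$ appearing in $\mathcal E(U,D,\gamma^\circ)$ at level $\langle\Delta_{ij}\rangle$. The hit probabilities of all scheduled screens then sum to at least
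$$\frac{4\lambda p\,\mathcal E(U,D,\gamma^\circ)}{md}\ge\frac4D.$$
Let $\phi$ be the probability that the burst has no positive screen. Each scheduled screen is reached with probability at least $\phi$, independently of its own outcome. The burst thus ends with a hit with probability at least $4\phi/D$.

Suppose it ends with a hit on task $j$. While the cycle has removed fewer than $D/2$ pairs, more than $D/2$ remaining pairs have $\Delta_{ij}\ge\gamma^\circ$. The value of $p$ only grows as pairs are removed. By Eq. (12), the next burst schedules at least $4\lambda m/D$ screens at level $\langle\gamma^\circ\rangle$. Each is positive with probability at least $D/(2m)$, so the burst fails with probability at most $e^{-2\lambda}$. The cycle therefore removes at least $D/2$ pairs with probability at least $1-ne^{-2\lambda}\ge1/2$.

Any positive screen removes a pair. The expected number of removals is thus at least
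$$\max\left\{1-\phi,\ \frac{4\phi}D\cdot\frac12\cdot\frac D2\right\}=\max\{1-\phi,\phi\}\ge\frac12.$$

**Step 4: the cost of a layer.** There are $O(\lambda)$ levels, and each satisfies $p\gamma^2\ge\ell/4$. A burst and its confirmation therefore cost at most $C\lambda^3B/|U|$. Let $\mathsf h(m)=\sum_{k=1}^m1/k$, with $\mathsf h(0)=0$.

A burst with $j\ne\star$ directly follows a removal, so there is at most one such burst for each size of $U$. Their values of $1/|U|$ sum to at most $\mathsf h(n)$.

Each burst with $j=\star$ starts a cycle. By Step 3, a cycle that starts at size $m$ decreases $\mathsf h(|U|)$ by at least $1/(2m)$ in expectation. The expected sum of $1/|U|$ over these bursts is thus at most $2\mathsf h(n)$.

A layer consequently costs $O(\lambda^4B)$ in expectation. The network has $O(\lambda^2)$ layers, so the ideal run costs at most $C_0\lambda^6B$ in expectation, for an absolute constant $C_0$.

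**Step 5: summing over runs.** Set $c_2=32C_0$. By Markov's inequality, the ideal run exceeds $Q_B$ with probability at most $1/32$. By Eq. (11), the actual run has a fault with probability at most $1/32$. Each run with $B\ge\Psi$ therefore completes with probability at least $15/16$, regardless of earlier runs.

Since $n\ell\le2\Psi$, the first such budget $B^*$ is at most $2\Psi$. The earlier runs cost $O(Q_{B^*})$ in total. Hence
$$\mathbb E_M[\tau]\le CQ_{B^*}+\sum_{k\ge0}16^{-k}Q_{2^kB^*}\le C\,\Psi\log^6\Psi.$$
In particular, the algorithm stops almost surely. Together with Step 1, this proves the theorem. $\square$
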